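\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\def\b{\mathbf}
\newcommand{\m}{\mathcal}

\begin{document}

\title{The Shattered Sets of Zero-Error Codes for the Binary Adder Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 3pt
\maketitle

\begin{abstract}
Several outer bounds on the zero-error capacity region of the two-user binary adder channel rest on the fact that a set of coordinates shattered by one codebook limits the size of the other. We ask which sets the two codebooks can actually shatter. We show that at every blocklength $n$, two sets of sizes $d_1\geq d_2$ can be shattered if and only if $2^{d_2}\leq 3^{n-d_1}$. This determines the zero-error capacity region when both codebooks are systematic. When the larger set contains at least half of the coordinates, we also determine the attainable shattering multiplicities up to a factor of three. It follows that the soft-shattering inequality of Ordentlich and Shayevitz is tight for such sets. For sets of relative size $\tfrac12-\varepsilon$ and a range of multiplicities, a different construction comes within $2^{-\Omega(1/\varepsilon)}$ of that inequality.
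\end{abstract}

\section{Introduction}\label{sec:intro}
In the binary adder channel, two users send vectors in $\{0,1\}^n$ and the receiver observes their sum over the reals. Nonempty codebooks $\m{C}_1,\m{C}_2\subseteq\{0,1\}^n$ form a \emph{zero-error pair} if the sums $\b{c}_1+\b{c}_2$, with $\b{c}_i\in\m{C}_i$, are all distinct. Their rates are $R_i=\tfrac1n\log|\m{C}_i|$, with logarithms in base $2$. The basic example, due to Lindstr\"om~\cite{Lindstrom69}, is
\begin{align}\label{eq:basic}
\m{C}_1=\{00,11\},\qquad \m{C}_2=\{00,01,10\},
\end{align}
whose sum-rate is $\tfrac12\log 6$. The optimal sum-rate is unknown. After a long line of constructions~\cite{Weldon78,klwy83,bt85,ab99,mo05,Balogh} and outer bounds~\cite{UL98,os15,os16,akkn18,Zhang26}, Yu~\cite{Yu26} recently placed it between $1.3186$ and $1.4801$.

One route to outer bounds goes through shattering. Write $\b{c}(S)$ for the projection of $\b{c}$ on $S\subseteq[n]\triangleq\{1,\ldots,n\}$. A codebook \emph{$k$-shatters} $S$ if every binary vector of length $|S|$ equals $\b{c}(S)$ for at least $k$ codewords $\b{c}$, and it \emph{shatters} $S$ if this holds with $k=1$. Its \emph{VC-dimension} is the size of the largest set it shatters. A codebook $\m{C}$ is \emph{systematic} if its VC-dimension is $\log|\m{C}|$. Weldon~\cite{Weldon78} proved that $R_2\leq(1-R_1)\log 3$ whenever $\m{C}_1$ is systematic.

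Ordentlich and Shayevitz~\cite{os15,os16} introduced $k$-shattering, or soft shattering, in order to extend Weldon's argument to general codebooks. Let $h$ be the binary entropy function, let $h^{-1}$ be its inverse with values in $[0,\tfrac12]$, and put $L(\eta)\triangleq h(\eta)+1-\eta$. For $0\leq\alpha<1$ and $0\leq\beta\leq 1-\alpha$, let
\begin{align}\label{eq:Phi}
\Phi(\alpha,\beta)\triangleq(1-\alpha)\max_{h^{-1}\left(\frac{\beta}{1-\alpha}\right)\leq\eta\leq\frac12}L(\eta)\;-\;\beta .
\end{align}
Note that $\Phi(\alpha,\beta)=(1-\alpha)\log3-\beta$ for $\beta\leq(1-\alpha)h(\tfrac13)$. The central inequality of~\cite[Sec.~II-D]{os15} bounds $R_2$ when $\m{C}_1$ $2^{n\beta}$-shatters a set of size $n\alpha$. It involves a minimum of two terms, the first of which already gives
\begin{align}\label{eq:OS}
R_2\leq\Phi(\alpha,\beta).
\end{align}

In these works shattered sets serve as a tool for proving converses. Here we ask which sets the two codebooks of a zero-error pair \emph{can} shatter, and with what multiplicities. To our knowledge this question has not been considered. The closest known fact is that Weldon's bound is attained for $R_1\geq\tfrac12$, by time-sharing between~\eqref{eq:basic} and the pair $(\{0,1\},\{0\})$. In that construction, however, the two VC-dimensions add up to only $n$.

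Our first result answers the question for ordinary shattering, at every blocklength.
\begin{theorem}\label{thm:exact}
Let $S_1,S_2\subseteq[n]$ have sizes $d_1\geq d_2$. There is a zero-error pair in which $\m{C}_1$ shatters $S_1$ and $\m{C}_2$ shatters $S_2$ if and only if
\begin{align*}
2^{d_2}\leq 3^{\,n-d_1}.
\end{align*}
\end{theorem}

A codebook that shatters $S$ contains a systematic codebook of size $2^{|S|}$. The same inequality therefore describes all possible pairs of VC-dimensions, and we obtain the following.
\begin{corollary}\label{cor:sys}
The closure of the set of rates of zero-error pairs with both codebooks systematic consists of all $R_1,R_2\geq0$ such that
\begin{align*}
R_2\leq(1-R_1)\log3,\qquad R_1\leq(1-R_2)\log3 .
\end{align*}
Its maximal sum-rate is $2\log_63\approx1.2263$. The largest set that both codebooks of a zero-error pair of length $n$ can shatter has size exactly $\lfloor n\log_63\rfloor$.
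\end{corollary}

For comparison, two linear codebooks cannot exceed sum-rate $1$, since they would share a nonzero word. To treat multiplicities, define
\begin{align}\label{eq:K}
K(m,M)\triangleq\sum_{j=0}^m\binom{m}{j}\min\left\{1,\frac{2^{m-j}}{M}\right\}.
\end{align}
This function is nonincreasing in $M$. It is at most $3^m/M$, with equality for $M\geq2^m$.

\begin{theorem}\label{thm:soft}
Let $S_1,S_2\subseteq[n]$ have sizes $d_1,d_2$ with $d_1\geq\max\{d_2,n/2\}$. Let $k_1,k_2$ be positive integers, and put $m=n-d_1$ and $M=2^{d_2}k_2$. For the existence of a zero-error pair in which $\m{C}_i$ $k_i$-shatters $S_i$ for $i=1,2$,
\begin{itemize}
\item[(i)] the condition $k_1\leq K(m,M)$ is necessary;
\item[(ii)] the condition $k_1\leq\tfrac13K(m,M)$ is sufficient;
\item[(iii)] if $k_1=1$, the condition $M\leq3^m$ is necessary and sufficient.
\end{itemize}
\end{theorem}

Taking $S_2=\emptyset$ just requires $|\m{C}_2|\geq k_2$, which is the setting of~\eqref{eq:OS}. To state the asymptotic consequence, consider all triplets $\tfrac1n(|S|,\log k,\log M)$, with real $k,M\geq1$, for which some zero-error pair of length $n$ has $\m{C}_1$ $k$-shattering $S$ and $|\m{C}_2|\geq M$. Call a triplet \emph{attainable} if it lies in the closure of this set. Let $R^*(\alpha,\beta)$ be the largest $R$ for which $(\alpha,\beta,R)$ is attainable.

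\begin{corollary}\label{cor:OS}
For $0\leq\alpha<1$ and $0\leq\beta\leq1-\alpha$ we have $R^*(\alpha,\beta)\leq\Phi(\alpha,\beta)$, with equality whenever $\alpha\geq\tfrac12$.
\end{corollary}

The upper bound here is~\eqref{eq:OS}; the new assertion is the equality. At $\alpha=\tfrac12$, the rates $(R_1,R_2)=(\tfrac12+\beta,\Phi(\tfrac12,\beta))$ trace the curve
\begin{align*}
R_1=\begin{cases}\tfrac12\left(1+h(2R_2)\right) & \tfrac14\leq R_2\leq\tfrac13\\[2pt]
\tfrac12\log6-R_2 & \tfrac13\leq R_2\leq\tfrac12\log3.\end{cases}
\end{align*}
This is the inner bound of Kasami, Lin, Wei and Yamamura~\cite{klwy83}, extended by time-sharing with~\eqref{eq:basic}. Their rates are thus optimal among all pairs in which the projection of $\m{C}_1$ on some half of the coordinates is uniformly distributed.

In~\cite{os15}, the inequality is applied with $\alpha\leq\tfrac12$. Simply removing $n\varepsilon$ coordinates from a shattered half leaves a gap to $\Phi$ that is linear in $\varepsilon$. Our last result shows that for a range of $\beta$ the true gap is smaller than every power of $\varepsilon$.

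\begin{theorem}\label{thm:below}
For every $0<\beta<\tfrac12h(\tfrac13)$ there is $c_\beta>0$ such that, for all sufficiently small $\varepsilon>0$,
\begin{align*}
R^*(\tfrac12-\varepsilon,\beta)\geq\Phi(\tfrac12-\varepsilon,\beta)-2^{-c_\beta/\varepsilon}.
\end{align*}
\end{theorem}

These results concern pairs with prescribed shattering. We do not claim a new bound on the unrestricted sum-capacity.

\section{Proof of Theorems \ref{thm:exact}--\ref{thm:below}}

The concatenation $(\m{C}_1\times\m{C}_1',\m{C}_2\times\m{C}_2')$ of two zero-error pairs is a zero-error pair, and shattering multiplicities multiply under concatenation. In particular, the set of attainable triplets is convex. We write $\oplus$ for addition modulo $2$, $|\b{x}|$ for Hamming weight, and $\overline{S}$ for $[n]\setminus S$.

\subsection{Motivation}
We begin with the converse. It combines Weldon's argument with van Tilborg's count of pairs at a given distance~\cite{Tilborg78}, and is a finite-length form of~\eqref{eq:OS}.

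\begin{lemma}\label{lem:converse}
Let $(\m{C}_1,\m{C}_2)$ be a zero-error pair in which $\m{C}_1$ $k$-shatters $S$, and let $m=|\overline{S}|$. Then $k\leq K(m,|\m{C}_2|)$.
\end{lemma}
\begin{proof}
Following~\cite{os15}, call $(\b{c}_1,\b{c}_2)\in\m{C}_1\times\m{C}_2$ an \emph{$S$-complement pair} if the two words differ everywhere on $S$. There are at least $k|\m{C}_2|$ such pairs. Consider those that differ in exactly $j$ coordinates of $\overline{S}$. Their number is at most $\binom mj|\m{C}_2|$, because $\b{c}_2$ and these coordinates determine $\b{c}_1$. It is also at most $\binom mj2^{m-j}$, the number of sums they can have. Add up the smaller of the two bounds over $j$ and divide by $|\m{C}_2|$.
\end{proof}

Now look at why~\eqref{eq:basic} works. If one user sends $(\b{x},\b{x})$ with $\b{x}\in\{0,1\}^m$ and the other sends $(\b{y},\b{w})$, then subtracting the two halves of the output reveals $\b{y}-\b{w}$. The second codebook may therefore contain one word for each of the $3^m$ differences. The usual choice $\{00,01,10\}^m$ has VC-dimension only $m$. But any other choice of representatives works as well, and we can try to spread the projections $\b{y}$ evenly. Words with equal projections can then be given different values on additional coordinates, where the first user may send arbitrary bits.

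For example, let $\m{C}_1$ consist of all binary words $(x_1,x_2,x_3,x_1,x_2)$, and let
\begin{align*}
\m{C}_2=\{&00011,\,01010,\,10001,\,11000,\\
&00101,\,01111,\,10100,\,11110\}.
\end{align*}
The eight words $\b{c}\in\m{C}_2$ have distinct differences $(c_1-c_4,c_2-c_5)$, so this is a zero-error pair. Both codebooks shatter the first three coordinates.

The next two subsections develop this idea in general. It requires a partner in $S$ for every coordinate of $\overline{S}$, and hence $|S|\geq n/2$. The subsection after them shows how to use a coordinate that has no partner.

\subsection{Choosing Representatives Evenly}
The following lemma allows us to choose representatives fractionally.

\begin{lemma}\label{lem:hall}
Let $\{0,1\}^n$ be partitioned into classes, and let $T\subseteq[n]$. Assign nonnegative masses to the words. Suppose that every class has mass at most $1$, and that for every $\b{g}\in\{0,1\}^{|T|}$ the words with $\b{c}(T)=\b{g}$ have total mass at least $\lambda$. Then some codebook with at most one word in each class $\lfloor\lambda\rfloor$-shatters $T$.
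\end{lemma}
\begin{proof}
Form a bipartite graph with $\lfloor\lambda\rfloor$ copies of each $\b{g}$ on the left and the classes on the right. Join a copy of $\b{g}$ to every class that contains a word with projection $\b{g}$. A set of left vertices involving $p$ distinct projections has at most $p\lambda$ elements. The words with these projections have mass at least $p\lambda$, so they meet at least $p\lambda$ classes. By Hall's theorem~\cite{Hall35}, some matching covers the left side. From each matched class take one word with the corresponding projection.
\end{proof}

Next, multiplicity can be converted into shattered coordinates.

\begin{lemma}\label{lem:pad}
Let $(\m{C}_1,\m{C}_2)$ be a zero-error pair on a coordinate set $P$, let $U$ be a set of new coordinates, and let $U'\subseteq U$. Suppose that $\m{C}_1$ $k_1$-shatters $T_1$ and $\m{C}_2$ $(2^{|U'|}k_2)$-shatters $T_2$, for positive integers $k_1,k_2$. Then there is a zero-error pair on $P\cup U$ whose first codebook $k_1$-shatters $T_1\cup U$ and whose second codebook $k_2$-shatters $T_2\cup U'$.
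\end{lemma}
\begin{proof}
Extend every word of $\m{C}_1$ in all $2^{|U|}$ ways. Extend every word of $\m{C}_2$ in a single way, so that among the words with any given projection on $T_2$, each vector on $U'$ is used at least $k_2$ times. The output on $P$ determines both original words. This determines the extension of the second word, and subtracting it from the output on $U$ gives the extension of the first.
\end{proof}

\subsection{Doubled Linear Codes}
For a linear code $\m{L}\subseteq\mathbb{F}_2^m$, let $D(\m{L})\triangleq\{(\b{x},\b{x}):\b{x}\in\m{L}\}$. The use of such codebooks, with a random $\m{L}$, goes back to~\cite{klwy83}. What we add is control over the projections of the other codebook. For $E\subseteq[m]$, let $\m{L}_E$ be the subcode of words supported in $E$, and define
\begin{align*}
W(\m{L})\triangleq\sum_{E\subseteq[m]}\frac{1}{|\m{L}_E|}.
\end{align*}
Call $T\subseteq[2m]$ \emph{thin} if it contains at most one coordinate of each couple $\{i,m+i\}$.

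\begin{lemma}\label{lem:double}
For every linear $\m{L}\subseteq\mathbb{F}_2^m$ and every thin $T$, there is a codebook that forms a zero-error pair with $D(\m{L})$ and $\lfloor2^{m-|T|}W(\m{L})\rfloor$-shatters $T$. For $\m{L}=\mathbb{F}_2^m$ this multiplicity is $\lfloor3^m/2^{|T|}\rfloor$.
\end{lemma}
\begin{proof}
For a word $(\b{y},\b{w})$, let $E=\{i:y_i=w_i\}$ be its agreement set, and let its class be
\begin{align*}
\{(\b{y}\oplus\b{v},\b{w}\oplus\b{v}):\b{v}\in\m{L}_E\}.
\end{align*}
All these words have the same agreement set, so the classes partition $\{0,1\}^{2m}$. Suppose that
\begin{align*}
(\b{x},\b{x})+(\b{y},\b{w})=(\b{x}',\b{x}')+(\b{y}',\b{w}')
\end{align*}
with $\b{x},\b{x}'\in\m{L}$, and put $\b{v}=\b{x}\oplus\b{x}'$. Then $\b{y}'=\b{y}\oplus\b{v}$ and $\b{w}'=\b{w}\oplus\b{v}$. Wherever $v_i=1$ we have $y_i-y_i'=w_i-w_i'\neq0$, which forces $y_i=w_i$. Hence $\b{v}\in\m{L}_E$, and $(\b{y},\b{w})$ and $(\b{y}',\b{w}')$ lie in the same class. Any nonempty codebook with at most one word in each class thus forms a zero-error pair with $D(\m{L})$.

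Give mass $1/|\m{L}_E|$ to each word with agreement set $E$, so that every class has mass $1$. The words with a given agreement set have one free bit in each couple. Since $T$ is thin, exactly $2^{m-|T|}$ of them have any prescribed projection on $T$. Each projection therefore has mass $2^{m-|T|}W(\m{L})$, and Lemma~\ref{lem:hall} applies. Finally, $W(\mathbb{F}_2^m)=\sum_E2^{-|E|}=(3/2)^m$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $I\subseteq[m]$, and let $\ell$ be an integer with $|I|\leq\ell\leq m$. There is a linear code $\m{L}\subseteq\mathbb{F}_2^m$ of dimension $\ell$ that $2^{\ell-|I|}$-shatters $I$ and satisfies
\begin{align*}
W(\m{L})\geq\sum_{j=0}^m\binom mj\frac{1}{1+2^{j+\ell-m}}.
\end{align*}
\end{lemma}
\begin{proof}
A uniformly random subspace of dimension $\ell$ contains a given nonzero vector with probability at most $2^{\ell-m}$. Hence $\mathbb{E}|\m{L}_E|\leq1+2^{|E|+\ell-m}$. By Jensen's inequality the stated bound holds for $\mathbb{E}W(\m{L})$, and so for some $\m{L}$. This code projects bijectively on some set of $\ell$ coordinates. Permuting coordinates does not change $W(\m{L})$, so we may assume that this set contains $I$.
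\end{proof}

\subsection{A Coordinate Without a Partner}
Lemma~\ref{lem:converse} gives $k|\m{C}_2|\leq3^{|\overline{S}|}$. To approach this bound, every coordinate of $\overline{S}$ must contribute a factor of $3$, whereas a coordinate that is simply handed to one user contributes a factor of $2$. The next lemma shows that a long block of couples can support one unpaired coordinate with exponentially small loss. It is proved in Section~\ref{sec:gadget}.

\begin{lemma}\label{lem:gadget}
Let $\Delta$ be a sufficiently large integer and let $N=3\Delta^2$. There are an integer $k$ and a zero-error pair of length $2N+1$ such that $\m{C}_1$ $k$-shatters a set of $N$ coordinates and
\begin{align*}
k\,|\m{C}_2|\geq\left(1-3e^{-2N/225}\right)3^{N+1}.
\end{align*}
\end{lemma}

\begin{remark}\label{rem:sharp}
Some loss is unavoidable whenever $|S|<m=|\overline{S}|$. If $k|\m{C}_2|=3^m$, then every vector in $\{0,1,2\}^m$ is the sum on $\overline{S}$ of an $S$-complement pair. For $\b{u}\in\{0,1\}^m$, the sum $2\b{u}$ must come from words $(\b{g}_{\b{u}},\b{u})\in\m{C}_1$ and $(\b{1}-\b{g}_{\b{u}},\b{u})\in\m{C}_2$. As $|S|<m$, there are $\b{u}\neq\b{u}'$ with $\b{g}_{\b{u}}=\b{g}_{\b{u}'}$. The output $(\b{1},\b{u}+\b{u}')$ then arises twice, a contradiction. In particular, Theorem~\ref{thm:soft}(iii) fails for every $d_1<n/2$, with $S_2=\emptyset$ and $k_2=3^m$.
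\end{remark}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
A codebook that $k_2$-shatters $S_2$ has at least $M$ words. Lemma~\ref{lem:converse} therefore gives (i), and with it the necessity in (iii).

For the constructions, note that $|\overline{S}_1|\leq|S_1|$ and $|S_2\setminus S_1|\leq|S_1\setminus S_2|$. We can thus assign distinct partners in $S_1$ to the $m$ coordinates of $\overline{S}_1$, so that the coordinates of $S_2\setminus S_1$ get partners in $S_1\setminus S_2$. Let $P$ be the union of the resulting $m$ couples, which we identify with $[2m]$. Both sets $T_i=S_i\cap P$ are thin, and $|T_1|=m$. Write $t=|T_2|$. The remaining set $U=[n]\setminus P$ lies in $S_1$, and $U'=S_2\cap U$ has size $d_2-t$. By Lemma~\ref{lem:pad}, it suffices to find a zero-error pair on $P$ in which
\begin{align}\label{eq:goal}
\m{C}_1\ \ k_1\text{-shatters }T_1,\qquad\m{C}_2\ \ (M/2^t)\text{-shatters }T_2 .
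\end{align}
Here $M/2^t=2^{d_2-t}k_2$ is an integer.

\emph{Part (iii).} Take $\m{C}_1=D(\mathbb{F}_2^m)$, which shatters $T_1$. Lemma~\ref{lem:double} supplies $\m{C}_2$ with multiplicity $\lfloor3^m/2^t\rfloor\geq M/2^t$ on $T_2$.

\emph{Part (ii) for $M\leq2^m$.} Let $\ell=\lceil\log M\rceil$, so that $t\leq\ell\leq m$ and $M\leq2^\ell\leq2M$. Apply Lemma~\ref{lem:random}, with $I$ indexing the couples that meet $T_2$, and take $\m{C}_2=D(\m{L})$. Its multiplicity on $T_2$ is $2^{\ell-t}\geq M/2^t$. Since
\begin{align*}
1+2^{j+\ell-m}\leq3\max\{1,M2^{j-m}\},
\end{align*}
we have $W(\m{L})\geq\tfrac13K(m,M)\geq k_1$. Lemma~\ref{lem:double} with $T=T_1$ now supplies $\m{C}_1$.

\emph{Part (ii) for $M>2^m$.} The hypothesis reads $3k_1M\leq3^m$, which implies $k_1<(3/2)^m$. Let $m'$ be the least nonnegative integer with $(3/2)^{m'}\geq k_1$. Then $m'\leq m$ and $(3/2)^{m'}\leq\tfrac32k_1$. Split the couples into two groups, of sizes $m'$ and $m''=m-m'$, containing $t'$ and $t''$ coordinates of $T_2$ respectively.

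On the first group, give the second user $D(\mathbb{F}_2^{m'})$ and give the first user the codebook of Lemma~\ref{lem:double} for his part of $T_1$. On the second group, give the first user $D(\mathbb{F}_2^{m''})$ and give the second user the codebook of Lemma~\ref{lem:double} for his part of $T_2$. In the concatenation, $\m{C}_1$ has multiplicity at least $\lfloor(3/2)^{m'}\rfloor\geq k_1$ on $T_1$. Since $t''\leq m''$ and $\lfloor x\rfloor\geq x/2$ for $x\geq1$, the multiplicity of $\m{C}_2$ on $T_2$ is at least
\begin{align*}
2^{m'-t'}\left\lfloor\frac{3^{m''}}{2^{t''}}\right\rfloor\geq\frac{3^m}{2^{t+1}(3/2)^{m'}}\geq\frac{3^m}{3k_12^t}\geq\frac{M}{2^t}.
\end{align*}
This establishes~\eqref{eq:goal} in all cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Necessity follows from Lemma~\ref{lem:converse} with $k=1$. For $d_1\geq n/2$, sufficiency is Theorem~\ref{thm:soft}(iii) with $k_2=1$. For $d_1<n/2$, first enlarge $S_1$ to a set of size $\lceil n/2\rceil$. The same statement then applies, because $2^{d_2}\leq3^{\lfloor n/2\rfloor}$.
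\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:OS}]
For fixed $\rho\geq0$, the standard entropy estimate for binomial coefficients gives $K(m,2^{m\rho})=2^{m(\kappa(\rho)+o(1))}$, where
\begin{align*}
\kappa(\rho)\triangleq\max_{0\leq\eta\leq1}\min\{h(\eta),\,L(\eta)-\rho\}.
\end{align*}
Both $h$ and $L$ decrease on $[\tfrac12,1]$, so the maximum may be restricted to $\eta\leq\tfrac12$. Consequently, with $r=\beta/(1-\alpha)$ and $\rho=R/(1-\alpha)$,
\begin{align*}
r\leq\kappa(\rho)\quad\Longleftrightarrow\quad R\leq\Phi(\alpha,\beta).
\end{align*}
Applying Lemma~\ref{lem:converse} to the concatenation of many copies of a pair shows that its triplet satisfies $r\leq\kappa(\rho)$. By continuity this holds for every attainable triplet with $\alpha<1$.

Conversely, let $\alpha\geq\tfrac12$ and $R=\Phi(\alpha,\beta)$, so that $0\leq\rho\leq\log3$. Take $|S_1|=\lceil n\alpha\rceil$, $S_2=\emptyset$, $k_2=\lfloor2^{m\rho}\rfloor$, and
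\begin{align*}
k_1=\max\left\{1,\left\lfloor\tfrac13K(m,k_2)\right\rfloor\right\}.
\end{align*}
Part (ii) or (iii) of Theorem~\ref{thm:soft} gives a pair with these parameters. Since $k_1\geq\tfrac16K(m,k_2)\geq2^{m(r-o(1))}$, letting $n\to\infty$ shows that $(\alpha,\beta,R)$ is attainable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Define the \emph{deficit} of a triplet $(\alpha,\beta,R)$ as $(1-\alpha)\log3-\beta-R$. It is an affine function of the triplet, and in the range of the theorem it equals $\Phi(\alpha,\beta)-R$. We time-share between two attainable triplets.

First, Lemma~\ref{lem:gadget} gives a triplet $(\alpha_N,\beta_N,R_N)$ with
\begin{align*}
\alpha_N=\frac12-\frac{1}{2(2N+1)},\qquad0\leq\beta_N\leq1 .
\end{align*}
For large $N$, its deficit is at most
\begin{align*}
\frac{-\log\left(1-3e^{-2N/225}\right)}{2N+1}\leq e^{-2N/225}.
\end{align*}
Second, for every $\beta'\in[0,\tfrac12h(\tfrac13)]$, Corollary~\ref{cor:OS} gives a triplet $(\tfrac12,\beta',R')$ with deficit zero.

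Since $\beta$ is interior to this interval, there is $\gamma_0\in(0,1)$ such that $(\beta-\gamma x)/(1-\gamma)$ lies in the interval for all $\gamma\in[0,\gamma_0]$ and $x\in[0,1]$. Given a small $\varepsilon$, let $N=3\Delta^2$ be as large as possible subject to
\begin{align*}
\gamma\triangleq2\varepsilon(2N+1)\leq\gamma_0 .
\end{align*}
Then $N\varepsilon\to\gamma_0/4$ as $\varepsilon\to0$. Use the first triplet with weight $\gamma$, and the second, for $\beta'=(\beta-\gamma\beta_N)/(1-\gamma)$, with weight $1-\gamma$. The result is an attainable triplet $(\tfrac12-\varepsilon,\beta,R)$ with deficit at most $e^{-2N/225}$. This is at most $2^{-c_\beta/\varepsilon}$ for a suitable $c_\beta>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:gadget}}\label{sec:gadget}
The second user will make his unpaired bit an affine function, over the reals, of his other bits. His codebook then lies in a level set of a linear map, and the first user may take one word from each level set. This way of forming zero-error pairs appears in~\cite{akkn15}, and Hamming weight is used to separate outputs in~\cite{ab99,Balogh}. Our task is to choose the representatives so that \emph{every} projection occurs nearly $3^{N+1}/|\m{C}_2|$ times or more.

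For an integer $s$ write $b(s)=\binom Ns$, which is zero outside $[0,N]$. Let $s_0$ maximize $b(s)+b(s+\Delta)$, and let $M$ be the maximum. Define
\begin{align*}
\m{C}_2=\{(\b{x},\b{x},v)\in\{0,1\}^{2N+1}:|\b{x}|=s_0+v\Delta\},
\end{align*}
so that $|\m{C}_2|=M$. Partition the words $(\b{y},\b{w},u)\in\{0,1\}^{2N+1}$ into classes according to the value of
\begin{align}\label{eq:class}
(\b{z},\tau)=\Big(\b{y}-\b{w},\ \sum_{i=1}^Ny_i-u\Delta\Big).
\end{align}
The map~\eqref{eq:class} is linear over the reals and constant on $\m{C}_2$. The channel output therefore reveals the class of the first user's word. Any nonempty $\m{C}_1$ with at most one word in each class thus forms a zero-error pair with $\m{C}_2$. We will obtain $\m{C}_1$ from Lemma~\ref{lem:hall}, with $T=[N]$.

The class $(\b{z},\tau)$ can serve projections $\b{y}$ of two weights: $\tau$, with $u=0$, and $\tau+\Delta$, with $u=1$. To divide its mass between them, we measure the demand of weight $s$ by
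\begin{align*}
a(s)\triangleq\frac{3b(s)}{M}.
\end{align*}
For large $\Delta$, we claim that
\begin{align}
a(s)+a(s+\Delta)&\leq3\quad\text{for all }s,\label{eq:a1}\\
a(s)&\leq2\quad\text{for all }s,\label{eq:a2}\\
a(s)&\leq1\quad\text{if }|s-N/2|\geq\Delta.\label{eq:a3}
\end{align}
The first inequality is the definition of $M$. For the others, note that $N-\Delta=\Delta(3\Delta-1)$ is even, so $M\geq2b(\tfrac{N-\Delta}{2})$. By the de Moivre--Laplace local limit theorem,
\begin{align*}
2^{-N}\sqrt{\pi N/2}\;b(s)=e^{-2(s-N/2)^2/N}+o(1)
\end{align*}
uniformly in $s$. As $N=3\Delta^2$, this gives
\begin{align*}
a(s)\leq\frac32\exp\left(\frac16-\frac{2(s-N/2)^2}{3\Delta^2}\right)+o(1).
\end{align*}
Now~\eqref{eq:a2} and~\eqref{eq:a3} follow from $\tfrac32e^{1/6}<1.78$ and $\tfrac32e^{-1/2}<0.91$.

Let $q(s)=\max\{a(s)-1,0\}$, and define the shares
\begin{align*}
\big(\theta(s,0),\theta(s,1)\big)\triangleq\begin{cases}(q(s),\,1)&s<N/2\\(1,\,q(s))&s\geq N/2.\end{cases}
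\end{align*}
Then $\theta(s,0)+\theta(s,1)=\max\{1,a(s)\}$. Moreover, every integer $\tau$ satisfies
\begin{align}\label{eq:budget}
\theta(\tau,0)+\theta(\tau+\Delta,1)\leq1 .
\end{align}
Indeed, if $\tau+\Delta<N/2$ the left side is $q(\tau)+1$, and if $\tau\geq N/2$ it is $1+q(\tau+\Delta)$. In both cases it equals $1$ by~\eqref{eq:a3}. In the remaining case it is $q(\tau)+q(\tau+\Delta)$. This is at most $1$, by~\eqref{eq:a1} if both terms are positive and by~\eqref{eq:a2} otherwise.

Let $\nu(\b{z},s)$ be the number of $(\b{y},\b{w})\in\{0,1\}^{2N}$ with $\b{y}-\b{w}=\b{z}$ and $|\b{y}|=s$. Give the word $(\b{y},\b{w},u)$ the mass
\begin{align*}
\frac{\theta(|\b{y}|,u)}{\nu(\b{y}-\b{w},|\b{y}|)}.
\end{align*}
By~\eqref{eq:budget}, every class has mass at most $1$. Let $Z(s)$ be the number of $\b{z}\in\{-1,0,1\}^N$ with $\nu(\b{z},s)>0$. The words with $|\b{y}|=s$ have total mass $Z(s)\max\{1,a(s)\}$. The masses are invariant under applying the same permutation to the coordinates of $\b{y}$ and $\b{w}$. Hence each projection $\b{y}$ of weight $s$ has mass
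\begin{align}\label{eq:lambda}
\lambda(s)=Z(s)\max\left\{\frac{1}{b(s)},\frac3M\right\}.
\end{align}

It remains to bound $\lambda(s)$ from below. Observe that $\nu(\b{z},s)>0$ if and only if $\b{z}$ has at most $s$ entries equal to $1$ and at most $N-s$ entries equal to $-1$. Put $\delta=e^{-2N/225}$.

Suppose first that $0.4N\leq s\leq0.6N$. In a uniformly random $\b{z}$, the number of entries equal to $1$ is binomial with mean $N/3$. By Hoeffding's inequality, it exceeds $0.4N=N/3+N/15$ with probability at most $\delta$. The same holds for $-1$. Thus $Z(s)\geq(1-2\delta)3^N$, and~\eqref{eq:lambda} gives
\begin{align}\label{eq:target}
\lambda(s)\geq(1-2\delta)\frac{3^{N+1}}{M}.
\end{align}

Suppose next that $s<0.4N$. Counting only those $\b{z}$ with exactly $s$ entries equal to $1$ gives $Z(s)\geq b(s)2^{N-s}$, so $\lambda(s)\geq2^{0.6N}$. For $s>0.6N$, counting those with exactly $N-s$ entries equal to $-1$ gives the same bound on $\lambda(s)$. Since $M\geq2^N/(N+1)$ and $\log\tfrac32<0.6$, for large $N$ we have
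\begin{align*}
\frac{3^{N+1}}{M}\leq3(N+1)\left(\frac32\right)^N\leq2^{0.6N}.
\end{align*}
Hence~\eqref{eq:target} holds for all $0\leq s\leq N$.

Lemma~\ref{lem:hall} now yields a codebook $\m{C}_1$ that $k$-shatters $[N]$, with $k=\lfloor(1-2\delta)3^{N+1}/M\rfloor$. Finally, $M\leq2^N\leq\delta3^{N+1}$, and so
\begin{align*}
kM\geq(1-2\delta)3^{N+1}-M\geq(1-3\delta)3^{N+1},
\end{align*}
as required.\ \rule{0.5em}{0.5em}

\section{Discussion}
All our constructions have the same form. One codebook determines classes of words that the receiver can tell apart, and the other consists of representatives of these classes. The choice of representatives does not affect the rates, but it decides which sets are shattered. For sets containing at least half of the coordinates, this freedom suffices to match the count of $S$-complement pairs, exactly for ordinary shattering and up to a factor of three in general. For $\alpha\geq\tfrac12$, therefore, no converse that uses only the size and multiplicity of one shattered set can improve on~\eqref{eq:OS}.

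The function $R^*(\alpha,\beta)$ remains unknown in general for $\alpha<\tfrac12$. Remark~\ref{rem:sharp} rules out equality in $k|\m{C}_2|\leq3^{|\overline{S}|}$ at every finite length, but it does not give a gap in the exponent. Theorem~\ref{thm:below} shows that any such gap is extremely small near $\alpha=\tfrac12$ when $0<\beta<\tfrac12h(\tfrac13)$, and we do not know whether it is positive. The endpoint $\beta=0$, which is Weldon's original setting, is not covered, because the pair of Lemma~\ref{lem:gadget} has exponentially large multiplicity. It would be interesting to decide whether Weldon's bound is tight at any rate $R_1<\tfrac12$.

\end{document}
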